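# Cascaded Group Testing with Low-Dimensional Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study cascaded group testing when the tests come from a linear scoring model. A cascaded test is an ordered list that reveals its first defective item. We let the designer assign a vector in $\mathbb R^d$ to each of $N$ items and to each test, and require every test to sort the items by inner product. For fixed $d\ge2$ and $K\ge3$, we determine exactly when polylogarithmically many non-adaptive tests can identify up to $K$ defectives without error. If $K\le d+1$, then $O((\log N)^{\lfloor (K-1)/2\rfloor})$ tests suffice. If $K\ge d+2$, then $\Omega(N^{1/(d-1)^2})$ tests are necessary. Far from this threshold, we find the exponents up to absolute constant factors. The optimum is $(\log N)^{\Theta(K/d)}$ when $d$ is sufficiently large in terms of $K$, and $N^{\Theta(1/d)}$ when $K$ exceeds a suitable constant multiple of $d$. For $K=3$ it is $\Theta((\log N)^{1/(d-1)})$, and in the plane it is $\log_\varphi N+O(1)$, where $\varphi$ is the golden ratio.

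## I. Introduction

Group testing, which goes back to Dorfman [1], asks for a set of at most $K$ defectives among $N$ items to be identified from few pooled tests. A standard test reports whether its pool contains a defective. For constant $K$, the optimal number of non-adaptive tests is $\Theta(\log N)$.

Mirza, Karamchandani and Balachandran [2] introduced *cascaded* tests, in which the pool is ordered and its first defective is reported. They characterized the feasible non-adaptive designs and showed that $\Theta(\log\log N)$ tests are optimal for $K=3$. Their feasibility condition coincides with Dushnik's notion of a suitable set of permutations [3]. Results of Spencer and Hajnal [4] therefore give $\Theta(\log\log N)$ for every fixed $K\ge3$. Small-error recovery and bounded test sizes were studied in [5].

These results allow a list to have any order. One motivation in [2], however, is a recommender that shows a list until the user accepts an item. Such systems commonly store a vector for each item and form a list by sorting inner products with a query vector. This raises the question studied here: *how many dimensions does a scoring model need before the order of a test becomes useful?*

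Without order, bounded dimension is costly. If a pool consists of the items whose score is below a cut-off, then $T$ binary tests distinguish only $O(T^d)$ points of $\mathbb R^d$. Even one defective then requires $\Omega(N^{1/d})$ tests. Berendsohn and Kozma [6] established similar polynomial behavior for pools given by boxes. Work on embedding-based retrieval [7], [8] addresses a different question, namely the dimension needed to realize prescribed sets of relevant items.

We show that order reduces this polynomial cost to a polylogarithmic one precisely when $K\le d+1$. The table gives our bounds on the optimal number of tests. In it, $d\ge2$, $K\ge3$ and $\varepsilon>0$ are fixed, $\kappa=\lfloor (K-1)/2\rfloor$, and $c_0$ is an absolute constant.

| Range | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| $K=3$ | $\Omega((\log N)^{1/(d-1)})$ | $O((\log N)^{1/(d-1)})$ | 4 |
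| $K\le d+1$ | $\Omega((\log N)^{\kappa/(d-1)})$ | $O((\log N)^{\kappa})$ | 2, 5 |
| $d\ge d_0(K,\varepsilon)$ | $\Omega((\log N)^{(K-2)/(2d)})$ | $O((\log N)^{(1+\varepsilon)(K-2)/d})$ | 2, 6 |
| $K\ge d+2$ | $\Omega(N^{1/(d-1)^2})$ | $O(N^{1/\lfloor (d+1)/3\rfloor})$ | 1, 7 |
| $K>c_0d$ | $\Omega(N^{1/(c_0d)})$ | $O(N^{1/\lfloor (d+1)/3\rfloor})$ | 3, 7 |

The lower bounds hold for every choice of item vectors. In the upper bounds the designer chooses these vectors, with no limit on precision.

The closest geometric precedent is the problem of placing many points with no angle near $\pi$, studied by Szekeres [9] and by Erdős and Füredi [10]. Our treatment of $K=3$ combines their method with the intersecting-family viewpoint of Hoşten and Morris [11]. The main new arguments concern larger $K$: the lower bounds of Theorems 1 and 2, and the construction of Theorem 6.

Section II sets up the model. Section III proves the lower bounds, Section IV constructs designs, and Section V lists what remains open. The two longest proofs are in the appendices.

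## II. Problem Formulation

Let $V=[N]$ be the set of items, with $N\ge K$. Unless stated otherwise, $d\ge2$ and $K\ge3$, and implied constants may depend on $d$, $K$ and $\varepsilon$.

**Definition 1 ($d$-dimensional design).** A $d$-dimensional design consists of item vectors $p_v\in\mathbb R^d$ for $v\in V$ and *queries* $q_1,\dots,q_T\in\mathbb R^d$. For each $t$, the scores $\langle q_t,p_v\rangle$ must be distinct. Test $t$ lists the items by increasing score and returns the first defective, or $0$ if there is none. The design is *feasible* if its outputs determine every defective set of size at most $K$. We write $T_d(N,K)$ for the least number of tests in a feasible design.

Truncating a list only loses information, so allowing cut-offs would not change $T_d(N,K)$.

By [2, Theorem 1], a design is feasible exactly when each member of each $K$-set precedes the other members in some test. In our setting, this says that for every $v\in V$ and every $B\subseteq V\setminus\{v\}$ with $|B|\le K-1$,

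$$\exists\,t\in[T]:\quad \langle q_t,p_u-p_v\rangle>0\quad\text{for all }u\in B. \tag{1}$$

We call the members of $B$ *blockers*. Condition (1) survives small perturbations. We may therefore ignore ties in constructions. In lower bounds, we may assume that the queries are *generic*, meaning that any $d$ or fewer are linearly independent.

The quantity $T_d(N,K)$ is nondecreasing in $N$ and $K$. Placing the items on a circle, with one test starting at each item, gives $T_d(N,K)\le N$. Any $T$ permutations can be realized in dimension $T$ by using ranks as coordinates, so the model of [2] is the case of unbounded $d$.

**Example II.1.** In dimension one, the only lists are an order and its reverse. This is the design of [2] for $K=2$, and no design exists for $K=3$. In the plane, take the corners and center of an equilateral triangle, with a query pointing from each corner to the center. After a small perturbation, these three tests are feasible for $N=4$ and $K=3$.

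The hyperplanes $q_t^\perp$ divide $\mathbb R^d$ into open cones, which we call *cells*. They come in antipodal pairs $\pm C$. For generic queries, Schläfli's formula (see [12]) gives the number of pairs as

$$\Phi_d(T)=\sum_{i=0}^{d-1}\binom{T-1}{i}.$$

Let $S(C)$ be the set of tests whose query is positive on $C$, so that $S(-C)$ is its complement. We say that item $v$ *uses* a cone if that cone contains $p_u-p_v$ for some $u\ne v$. A feasible design has two properties.

- **(P1)** If $v$ uses cells $C_1,\dots,C_n$ with $n\le K-1$, then $\bigcap_iS(C_i)\ne\emptyset$.
- **(P2)** If $u\ne v$, there is a cell $C$ such that $v$ uses $C$ and $u$ uses $-C$.

The first follows from (1). For the second, take the cell containing $p_u-p_v$.

## III. Optimal Testing Design

### A. The Threshold

Our first bound is exponential in a power of $T$ for $K\le d+1$, and becomes polynomial at $K=d+2$.

**Theorem 1.** *Let $3\le K\le d+2$. Every feasible $d$-dimensional design with $T\ge d$ tests satisfies*

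$$N\le\left(3+2T^{(K-3)^2}\right)^{(2T)^{d+2-K}}.$$

*Proof Sketch.* Suppose first that $K=d+2$. By (P1) and Carathéodory's theorem, all the cells used by one item lie in a common halfspace. Its normal can be chosen from a list of polynomial size that depends only on the queries. By (P2), different items receive different normals. For smaller $K$, we replace each cell by a face of dimension $K-2$ and argue separately in each subspace spanned by such a face. Appendix A gives the full proof. ∎

A design with fewer than $d$ tests can be padded with extra tests. Together with monotonicity in $K$, this gives the following.

**Corollary 1.** *If $K\ge d+2$, then $T_d(N,K)=\Omega(N^{1/(d-1)^2})$. If $K\le d+1$, then*

$$T_d(N,K)=\Omega\left(\left(\frac{\log N}{\log\log N}\right)^{1/(d+2-K)}\right).$$

### B. Few Defectives

When $d$ is much larger than $K$, we do better by spending blockers in pairs. We use the cutting lemma [13]: given $T$ hyperplanes in $\mathbb R^{d-1}$ and $r>1$, the space can be subdivided into at most $Ar^{d-1}$ convex polyhedra, each of whose interiors meets at most $T/r$ hyperplanes. Here $A$ depends only on $d$. For $r>T$, the arrangement itself is such a subdivision.

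**Theorem 2.** $T_d(N,K)=\Omega\big((\log N)^{\kappa/(d-1)}\big)$, *where* $\kappa=\lfloor (K-1)/2\rfloor$.

*Proof.* Take a feasible design with $T$ tests and $N$ large. Apply the cutting lemma to the traces of the hyperplanes $q_t^\perp$ on $\{x_d=1\}$, with

$$r=\left(\frac{\log_2N}{4A}\right)^{1/(d-1)}.$$

Form the open cones over the interiors of the polyhedra, together with their negatives. There are at most $\frac12\log_2N$ cones, and on each of them at most $T/r$ queries take both signs. After perturbing the item vectors, every difference $p_u-p_v$ with $u\ne v$ lies in one of these cones.

There are at most $\sqrt N$ sets of cones. Hence some $V'\subseteq V$ with $|V'|\ge\sqrt N$ consists of items that all use the same cones. Let $\Gamma$ be the cone containing the difference of two members of $V'$. One of the two uses $\Gamma$ and the other uses $-\Gamma$, so every member of $V'$ uses both.

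Take $v\in V'$ and at most $K-3$ blockers in $V'$. Add blockers $x,y\in V$ with $p_x-p_v\in\Gamma$ and $p_y-p_v\in-\Gamma$. The query supplied by (1) takes both signs on $\Gamma$. Thus the queries that take both signs on $\Gamma$ form a feasible design for $K-2$ defectives in $V'$. This proves

$$T_d(N,K)\ge r\,T_d(\lceil\sqrt N\rceil,K-2).$$

Apply this inequality $\kappa$ times, and note that at least one test is needed for one or two defectives. ∎

### C. Many Defectives

We next use the approximation theorem for set systems of VC dimension at most $d$ [14], in the following form. There is an absolute integer $c_0$ such that every finitely supported distribution on $\mathbb R^d$ has an *approximating multiset* of at most $c_0d$ support points. This is a nonempty multiset whose empirical measure is within $1/5$ of the distribution on every open halfspace bounded by a hyperplane through the origin. The proof below adapts the minimax argument that Moran and Yehudayoff [15] used for sample compression.

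**Theorem 3.** *If $K>c_0d$, then $T_d(N,K)\ge N^{1/(c_0d)}-1$.*

*Proof.* Fix $v$ and a distribution $\mu$ on the other items. Approximate the corresponding distribution of the vectors $p_u-p_v$, and take the resulting items as blockers. By (1), some test places $v$ before all of them. The items preceding $v$ in that test therefore have $\mu$-measure at most $1/5$.

By the minimax theorem, there is a distribution on tests under which each $u\ne v$ precedes $v$ with probability at most $1/5$. Approximating this distribution gives a multiset $W_v$ of at most $c_0d$ tests. Each $u\ne v$ precedes $v$ in at most a $2/5$ fraction of $W_v$.

Every test puts one of $u,v$ before the other, so $W_u\ne W_v$ whenever $u\ne v$. Counting multisets gives $N\le(T+1)^{c_0d}$. ∎

In dimensions two and three, the bounds become linear.

**Claim 1.** *For $K\ge4$, we have $T_2(N,K)=N$. For $K\ge7$, we have $N/4\le T_3(N,K)\le N$.*

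*Proof.* Perturb the item vectors into general position. An item vector in the convex hull of the others would lie in the hull of at most $d+1\le K-1$ of them, contrary to (1). So all item vectors are vertices of a polytope.

A vertex that precedes all its neighbors in a linear ranking is first in that ranking. Hence each vertex of degree at most $K-1$ needs a test of its own. In the plane, this applies to every vertex. In dimension three, all degrees are at least $3$ and their average is below $6$, so at least $N/4$ vertices have degree at most $6$. ∎

## IV. Feasible Testing Designs

Our polylogarithmic designs place the items at rapidly decreasing scales. This is the lexicographic construction of [4], in the geometric form used in [9], [10].

**Lemma 1.** *Fix queries $q_1,\dots,q_T$, vectors $g_1,\dots,g_L\in\mathbb R^d$ and a set $X\subseteq\{\pm1\}^L$. Suppose that for every $x\in X$ and every $I\subseteq[L]$ with $|I|\le K-1$, some query is positive on all the vectors $x_ig_i$ with $i\in I$. Then there are $|X|$ item vectors satisfying (1).*

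*Proof.* For $x\in X$, put $p_x=-\sum_i\delta^ix_ig_i$. If $x$ and $y$ first differ in position $i$, then

$$p_y-p_x=2\delta^i\big(x_ig_i+O(\delta)\big).$$

Given $x$ and its blockers, let $I$ be the set of first positions at which they differ from $x$. The query for $(x,I)$ satisfies (1) when $\delta>0$ is small. There are finitely many conditions, so one $\delta$ serves for all. ∎

We say that the queries *$k$-shatter* $g_1,\dots,g_L$ if they produce all $2^k$ strict sign patterns on every $k$ of these vectors. When $L\ge k=K-1$, Lemma 1 then applies with $X=\{\pm1\}^L$ and gives a feasible design for $2^L$ items.

### A. $K=3$

A *selection* is a set of cells that contains exactly one cell from each antipodal pair and satisfies $S(C)\cap S(C')\ne\emptyset$ for all its members $C,C'$, equal or not.

**Claim 2.** *For fixed nonzero queries and $K=3$, the largest number of item vectors satisfying (1) equals the number of selections.*

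*Proof.* Perturb the item vectors to remove ties. By (P1), the cells used by an item have pairwise intersecting test sets. We show that any family with this property extends to a selection.

Suppose the family contains neither $C$ nor $-C$. If one of them has an empty test set, add the other. Otherwise, if neither could be added, the family would have members $C',C''$ with $S(C')\subseteq S(-C)$ and $S(C'')\subseteq S(C)$. These sets are disjoint, a contradiction.

Thus each item yields a selection, and by (P2) different items yield different selections.

Conversely, choose a vector $g_i$ in one cell of each antipodal pair. Selections correspond to sign vectors, and Lemma 1 applies to the set of these sign vectors. ∎

**Theorem 4.** *Let $m$ be the least positive integer with $2^{\Phi_d(m)}\ge N$. Then*

$$m\le T_d(N,3)\le2m.$$

*In particular, $T_d(N,3)=\Theta((\log N)^{1/(d-1)})$. Moreover, with $\varphi=(1+\sqrt5)/2$,*

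$$T_2(N,3)=\log_\varphi N+O(1).$$

*Proof.* Generic queries admit at most $2^{\Phi_d(T)}$ selections, which gives the lower bound.

For the upper bound, use the queries $\pm q_1,\dots,\pm q_m$ with $q_1,\dots,q_m$ generic. Two cells that are not antipodal lie on the same side of some $q_j^\perp$, so one of $\pm q_j$ is positive on both. Hence all $2^{\Phi_d(m)}$ choices of cells are selections.

Now let $d=2$. For generic queries, take consecutive cells $C_1,\dots,C_T$ around the origin. They represent all the antipodal pairs. The sets $S(C_i)$ and $S(C_{i+1})$ differ in one test, so one contains the other. Consequently, one of the two pairs $(C_i,-C_{i+1})$ and $(-C_i,C_{i+1})$ cannot occur in a selection.

Count the sign sequences of length $i$ that avoid these pairs, separately for each value of the last sign. The two counts start at $(1,1)$. Each step replaces them by their sum and one of the old counts. The number of selections is therefore at most the Fibonacci number $F_{T+2}=O(\varphi^T)$.

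For the matching construction, let $T=2s+1$ and space the queries equally around the circle. The sets $S(C)$ are exactly the arcs of $s$ or $s+1$ consecutive queries. An arc of length $s+1$ meets every such arc except its own complement. So a selection amounts to a pairwise intersecting family of arcs of length $s$.

Two such arcs are disjoint exactly when they differ by a shift of $\pm s$. Since $\gcd(s,T)=1$, the disjointness graph is a cycle of length $T$. It has $\varphi^T+(-\varphi)^{-T}$ independent sets, and Claim 2 completes the proof. ∎

The first inequality of Theorem 4 also applies when $d$ grows with $N$.

**Corollary 2.** *For $K\ge3$, every feasible design with $O(\log\log N)$ tests has dimension $\Omega(\log\log N)$.*

*Proof.* Put $\Lambda=\ln\log_2N$, so that $e^\Lambda\le\Phi_d(T)$, and suppose $T\le c\Lambda$. If $d>T$, the bound $\Phi_d(T)\le2^T$ gives $d>\Lambda$. Otherwise $\Phi_d(T)\le(eT/d)^d$, so $z=d/\Lambda$ satisfies $z\ln(ec/z)\ge1$. This bounds $z$ away from zero. ∎

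### B. $3\le K\le d+1$

The moment curve gives a polylogarithmic design in the smallest dimension that Corollary 1 allows.

**Theorem 5.** *If $K\le d+1$, then $T_d(N,K)=O((\log N)^\kappa)$.*

*Proof.* Let $k=K-1$ and $L=\max\{k,\lceil\log_2N\rceil\}$. Put $g_i=(1,i,\dots,i^{k-1})$, padded with zeros. A polynomial of degree at most $k-1$ defines a query whose inner product with $g_i$ is its value at $i$.

For $A\subseteq[L]$ with $|A|\le\kappa$, define

$$P_A(z)=\prod_{i\in A}\left(z-i-\tfrac14\right)\left(z-i+\tfrac14\right),\qquad Q_A(z)=\frac{P_A(z)}{\max A+\frac14-z},$$

the latter only for $A\ne\emptyset$. The polynomial $P_A$ is negative on $A$ and positive at all other integers. The polynomial $Q_A$ has degree $2|A|-1$ and has the same sign as $P_A$ at all integers up to $\max A$. Use as queries all the polynomials $\pm P_A$ and $\pm Q_A$ of degree at most $k-1$. There are $O(L^\kappa)$ of them.

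Consider a sign pattern on a $k$-set $I$. If one sign class $A$ has fewer than $k/2$ members, one of $\pm P_A$ produces the pattern. Otherwise both classes have size $k/2$. Let $A$ be the class containing $\max I$. Then one of $\pm Q_A$ produces the pattern.

The queries thus $k$-shatter the $g_i$, and Lemma 1 applies. ∎

In higher dimensions, the exponent can be brought within a factor $2(1+\varepsilon)$ of the one in Theorem 2.

**Theorem 6.** *For every $K\ge3$ and $\varepsilon>0$, there is $d_0$ such that every fixed $d\ge d_0$ satisfies*

$$T_d(N,K)=O\big((\log N)^{(1+\varepsilon)(K-2)/d}\big).$$

*Proof Sketch.* Take $g_i=(M^{a_{i1}},\dots,M^{a_{id}})$ with random exponents and $M$ very large. If a query rescales the coordinates so that $K-1$ given vectors have different dominant coordinates, we can prescribe their signs freely. Such a rescaling exists whenever the exponents contain a submatrix with increasing differences, known as a Monge structure. The Erdős–Szekeres theorem supplies almost $d$ of these submatrices. With very high probability, at least one of them admits a rescaling of low precision, and there are few such rescalings. Appendix B gives the full proof. ∎

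### C. $K\ge d+2$

The next construction works for every $K$. It starts from the integer version of the Kautz–Singleton design [16] given in [6, Lemma 4]. We realize its pools as minimizers of scores in a dimension that does not depend on $K$.

**Theorem 7.** *With $h=\lfloor(d+1)/3\rfloor$, we have $T_d(N,K)=O(N^{1/h})$.*

*Proof.* Let $n=\lceil N^{1/h}\rceil$. Identify the items with distinct polynomials $f$ of degree less than $h$ with coefficients in $\{0,\dots,n-1\}$. Let $p_f$ list the coefficients of $f$ and of $f^2$. This takes $3h-1\le d$ coordinates.

Put $R=(K-1)(h-1)+1$. For each $x\in[R]$ and each integer $0\le y\le nhR^{h-1}$, use the score $f(x)^2-2yf(x)$, which is linear in $p_f$. There are $O(n)$ such queries.

Given $f$ and at most $K-1$ blockers, there is an $x\in[R]$ at which every blocker $\tilde f$ differs from $f$. With $y=f(x)$, the score of $\tilde f$ exceeds that of $f$ by $(\tilde f(x)-f(x))^2>0$. This verifies (1). ∎

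Since $h\ge d/4$, Theorems 3 and 7 give $T_d(N,K)=N^{\Theta(1/d)}$ for $K>c_0d$ and large $N$, with absolute constants in the exponent.

## V. Discussion

For fixed $K\ge3$, a scoring model admits a polylogarithmic cascaded design exactly when its dimension is at least $K-1$. The exact exponents remain open in general. For large $d$, our exponents differ by a factor of about two, and the value of $d_0$ in Theorem 6 is very large. For $d+2\le K\le c_0d$, we do not know whether the exponent of $N$ has order $1/d$.

Dimension four is a concrete case to settle. For large fixed $K$, linearly many tests are needed when $d\le3$, while $O(\sqrt N)$ suffice when $d=5$. It would also be interesting to know what happens when the coordinates have limited precision.

## Appendix A. Proof of Theorem 1

Assume that the queries are generic. Put $m=K-2$ and $\ell=d-m$, so that $1\le m\le d$.

**Types and classes.** The queries span $\mathbb R^d$, so the closure of each cell is a pointed polyhedral cone and has a face of dimension $m$. Choose one such face for each cell $C$, and let $R(C)$ be its relative interior. Make the choices so that $R(-C)=-R(C)$.

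Let $E$ be the set of tests whose query vanishes on $R(C)$. Then $R(C)$ is open in the $m$-dimensional space $F_E=\bigcap_{t\in E}q_t^\perp$, and genericity gives $|E|=\ell$. Every query outside $E$ has the same strict sign on $R(C)$ as on $C$.

The *type* of $C$ is $(E,\sigma)$, where $\sigma$ records the signs on $C$ of the queries in $E$. A *class* consists of all cells of types $(E,\sigma)$ and $(E,-\sigma)$. There are at most $(2T)^\ell$ classes.

An item is *two-sided* in a class if it uses a cell of each of these types. When $\ell=0$, the two types coincide and every item is two-sided.

**Lemma 2.** *Suppose $v$ is two-sided in a class. Let $Y$ be the union of the sets $R(C)$ over the cells of that class used by $v$. Then $0\notin\operatorname{conv}Y$.*

*Proof.* Suppose otherwise, and choose a shortest convex combination

$$\sum_{i=1}^n\lambda_ix_i=0,\qquad \lambda_i>0,\quad x_i\in R(C_i),$$

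where each $C_i$ is a cell of the class used by $v$. As in Carathéodory's theorem, the $x_i$ are affinely independent, so $n\le m+1$.

We first arrange that both types occur among the cells, allowing some coefficients to be zero. If only one type occurs, choose $x_0\in Y$ coming from a used cell of the other type.

1. If $n\le m$, include $x_0$ with coefficient zero.
2. If $n=m+1$, the $x_i$ span $F_E$, so $-x_0=\sum_i\mu_ix_i$ for some reals $\mu_i$. Put $\theta=\max_i(-\mu_i/\lambda_i)$. Then
$$x_0+\sum_i(\mu_i+\theta\lambda_i)x_i=0.$$
All coefficients are nonnegative, and at least one is zero. Discard one point with coefficient zero. Both types are now represented, since $m\ge1$ of the original points remain.

In every case we have a nontrivial nonnegative dependence among at most $m+1=K-1$ points, whose cells include both types. By (P1), some query $q_t$ is positive on all these cells. We have $t\notin E$, because a query in $E$ has opposite signs on the two types. Hence $q_t$ is strictly positive on all the points, which contradicts the dependence. ∎

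**A short list of separating vectors.** In the setting of Lemma 2, consider

$$W=\{w\in F_E:\langle w,x\rangle\ge0\text{ for all }x\in Y\}.$$

This cone is nonzero by the separation theorem. It is pointed because $Y$ spans $F_E$.

The closure of each $R(C)$ is generated by its extreme rays, so $W$ is defined by the inequalities for these rays. Each ray lies on a line obtained by intersecting $F_E$ with $m-1$ further query hyperplanes. There are at most $T^{m-1}$ such lines.

Choose a unit vector $w$ on an extreme ray of $W$. It is orthogonal to $m-1$ linearly independent lines among those just counted, and these determine it up to sign in $F_E$. Thus $w$ belongs to a list of at most $2T^{(m-1)^2}$ vectors that depends only on $E$ and the queries. Since $Y$ is open in $F_E$, the vector $w$ is strictly positive on $Y$.

**Labels.** Give each item a label in each class. If the item is two-sided, its label is such a vector $w$. Otherwise its label is the set of types that it uses in the class, for which there are at most three possibilities. The number of possible label sequences is at most

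$$\big(3+2T^{(m-1)^2}\big)^{(2T)^\ell}.$$

Suppose that distinct items $u,v$ have the same sequence. By (P2), $v$ uses some cell $C$ and $u$ uses $-C$. These cells belong to the same class and have opposite types.

If neither item were two-sided in this class, their labels would name different types. So their common label is a vector $w$. It is positive on both $R(C)$ and $R(-C)=-R(C)$, which is impossible.

All $N$ label sequences are therefore distinct. Substituting $m=K-2$ and $\ell=d+2-K$ proves the theorem. ∎

## Appendix B. Proof of Theorem 6

Put $k=K-1$. By Lemma 1, it suffices for large $L$ to find $L$ vectors that are $k$-shattered by $O(L^{(1+\varepsilon)(k-1)/d})$ queries.

**Parameters.** For an integer $n\ge k$, put

$$n_0=n^{2^{\binom k2}},\qquad J=\left\lfloor\frac{d-n_0}{n}\right\rfloor,\qquad \omega=J(n-k+1).$$

As $d\to\infty$, the ratio $\omega/d$ tends to $(n-k+1)/n$. We can therefore choose $n$, and then $d_0$, so that $(1+\varepsilon/2)\omega>d$ for all $d\ge d_0$. Fix such a $d$, and set

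$$\eta=L^{-(1+\varepsilon/2)(k-1)/d}.$$

Consider a matrix $a\in[0,1]^{k\times d}$. Given a numbering of its rows and a sequence of distinct columns $j_1,j_2,\dots$, write

$$\Delta_l(i)=a_{i,j_{l+1}}-a_{i,j_l},\qquad D_{i,l}=\Delta_l(i+1)-\Delta_l(i).$$

We call the numbering and the sequence a *block* if every $D_{i,l}$ is positive. Note that $D_{i,l}\le2$. The matrix is *good* if it has a block with $k$ columns such that

$$\prod_{l=1}^{k-1}D_{l,l}\ge\eta. \tag{2}$$

**Lemma 3.** *A $k\times d$ matrix with independent uniform entries in $[0,1]$ fails to be good with probability $o(L^{-(k-1)})$.*

*Proof.* Almost surely, for each pair of rows $i\ne i'$, the numbers $a_{ij}-a_{i'j}$ are distinct as $j$ varies. By the Erdős–Szekeres theorem, any $s^2$ distinct reals have a monotone subsequence of length $s$. Applying this once for each pair of rows, we find among any $n_0$ columns a sequence $j_1<\dots<j_n$ on which all the row differences are strictly monotone.

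Number the rows by increasing $a_{i,j_2}-a_{i,j_1}$. Each difference $a_{i+1,j}-a_{i,j}$ then increases from $j_1$ to $j_2$, and hence along the whole sequence. So these columns form a block. Removing blocks one at a time gives $J$ blocks of length $n$ on disjoint sets of columns, each with its own numbering of the rows.

Each block has $n-k+1$ windows of $k$ consecutive columns, giving $\omega$ windows in total. Every window is itself a block. For the window starting at position $s+1$, the product in (2) is

$$\prod_{i=1}^{k-1}D_{i,s+i}.$$

Different windows involve disjoint sets of the variables $D_{i,l}$. If the matrix is not good, all $\omega$ products are less than $\eta$.

There are $O(1)$ possible choices of the $J$ column sequences and row numberings, and we take a union bound over them. Fix one choice in advance, without conditioning on its being a family of blocks. Condition only on the first row and first column of each of its $J$ submatrices.

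The map from the remaining entries of these submatrices to the variables $D_{i,l}$ is affine. It is triangular with unit diagonal when the variables of each submatrix are ordered by $i+l$. The $D_{i,l}$ therefore have conditional joint density at most $1$.

For every fixed $\beta\in(0,1)$,

$$\operatorname{vol}\Big\{z\in(0,2]^{k-1}:\prod_iz_i<\eta\Big\}\le\eta^\beta\int_{(0,2]^{k-1}}\prod_iz_i^{-\beta}\,dz=O(\eta^\beta).$$

Hence the probability that all the $D_{i,l}$ are positive and all $\omega$ products are below $\eta$ is $O(\eta^{\beta\omega})$. Choose $\beta<1$ with $\beta(1+\varepsilon/2)\omega>d$. This probability is then $o(L^{-(k-1)})$, and the union bound finishes the proof. ∎

**The vectors.** Draw $2L$ independent uniform rows from $[0,1]^d$. By Lemma 3, the expected number of $k$-sets of rows that are not good is $o(L)$. For large $L$, choose an outcome with at most $L$ such sets and delete one row from each. We retain $L$ rows $a_1,\dots,a_L$, every $k$ of which form a good matrix. Put

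$$g_i=(M^{a_{i1}},\dots,M^{a_{id}}),$$

where $M$ will be large.

**The queries.** We use one query for each choice of the following data:

1. distinct columns $j_1,\dots,j_k$ and signs $s_1,\dots,s_k$;
2. integers $r_1,\dots,r_{k-1}\ge0$ with $\prod_l2^{r_l}\le2^{k-1}/\eta$;
3. numbers $\theta_l\in2^{-r_l}\mathbb Z\cap[-1,1]$ for $1\le l\le k-1$.

Put $b_1=0$ and $b_{l+1}=b_l-\theta_l$. The query has entry $s_lM^{b_l}$ in coordinate $j_l$, and zeros elsewhere.

There are $O(1)$ choices in the first step and $O(\log^{k-1}(1/\eta))$ in the second. In the third there are at most $\prod_l(3\cdot2^{r_l})=O(1/\eta)$. The number of queries is thus

$$O\big(\eta^{-1}\log^{k-1}(1/\eta)\big)=O\big(L^{(1+\varepsilon)(k-1)/d}\big).$$

**Shattering.** Take any $k$ rows, and number them according to a block $j_1,\dots,j_k$ satisfying (2). Let $s_1,\dots,s_k$ be the desired signs.

Let $r_l\ge0$ be the least integer with $2^{-r_l}<D_{l,l}$. Minimality and $D_{l,l}\le2$ give $2^{r_l}\le2/D_{l,l}$, so by (2) these integers are admissible. The open interval $(\Delta_l(l),\Delta_l(l+1))$ lies in $[-1,1]$ and has length $D_{l,l}$. It therefore contains an admissible $\theta_l$.

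The resulting query $q$ satisfies

$$\langle q,g_i\rangle=\sum_{l=1}^ks_lM^{a_{i,j_l}+b_l}.$$

From term $l$ to term $l+1$, the exponent changes by $\Delta_l(i)-\theta_l$. Since $\Delta_l(i)$ increases with $i$, this change is positive for $l<i$ and negative for $l\ge i$. The exponent thus has a unique maximum at $l=i$.

For large $M$, the sign of $\langle q,g_i\rangle$ is therefore $s_i$. There are finitely many sets of rows and sign patterns, so one value of $M$ works for all of them. The queries $k$-shatter $g_1,\dots,g_L$, and taking $L=\lceil\log_2N\rceil$ completes the proof. ∎
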